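\documentclass{siamart220329}
\usepackage{amsfonts,amsmath,amssymb}

\title{Monotone coarse grid corrections of arbitrary accuracy for the exponential of a diffusion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\At}{\tilde{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Os}{O_*(\eta)}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{note}{Note}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of coarse grid corrections for $\exp(-tA)v$ is limited by the mismatch between $A$ and its coarse grid analogue $\At$. It is shown that this mismatch can be made arbitrarily small, at a polylogarithmic price, while $\At$ remains a conservative M-matrix. Let $A$ be a symmetric diffusion matrix on a periodic $d$-dimensional grid of mesh size $h$, with arbitrary coefficients between two positive constants. For $h^2\le\tau\le1$ and $\eps\le1/4$ we construct stochastic matrices $Q$, $R$ and a sparse M-matrix $\At$ of order $O(\tau^{-d/2}\log^{2d+6}\frac1{\eps\tau})$ such that $QR\approx\exp(-\tau A)$ and $\exp(-tA)Q\approx Q\exp(-t\At)$ for all $t\ge0$, with error $\eps$ in the maximum norm. The order is independent of $h$ and optimal up to the logarithmic factor. The matrix $\At$ is nonsymmetric, and this cannot be avoided: for constant coefficients, $\eps\le\tau^2$ and $h\le\tau^{2/3}$, a symmetric model of this kind has order at least $c\tau^{-d/2-1/6}$. After a randomized setup of nearly linear cost, a multigrid version applies the exponential and the $\varphi$ function in a nearly linear number of operations and without subtractions.
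\end{abstract}

\section{Introduction}
This paper shows that a diffusion problem can be moved to a coarse grid with any prescribed accuracy, in such a way that the coarse problem still conserves mass and obeys the maximum principle. The question comes from the coarse grid correction (CGC) method of Botchev~\cite{Botchev} for the matrix exponential and the $\varphi$ function. In that method a part of the given vector is advanced in time with a coarse grid matrix $\At$ in place of $A$, and the result is brought back by a prolongation $Q$. The error contains a term governed by the defect
$$
Q\At-AQ,
$$
which no solver tolerance can reduce. Among the questions raised in~\cite{Botchev} are whether this term can be controlled through the choice of the coarse grid, and what can be done for nonsmooth data.

If the signs of the entries do not matter, the defect is removed by taking eigenvectors of $A$ as the columns of $Q$. The coarse unknowns are then no longer local averages of the solution, and positivity is lost. We ask instead for a \emph{monotone} coarse model: the transfer operators are nonnegative and $-\At$ generates a Markov chain, as $-A$ does. Classical order barriers suggest that such a model can only be accurate to a low algebraic order.

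We prove that its error can in fact decay exponentially in a power of the number of coarse unknowns. Let $A$ be a symmetric, uniformly elliptic diffusion matrix on a periodic grid with $N=h^{-d}$ points. No smoothness of the coefficients is assumed. For a time scale $\tau\in[h^2,1]$ and $L=\log\frac1{\eps\tau}$, Theorem~\ref{t:main} gives a sparse monotone model with $O(\tau^{-d/2}L^{2d+6})$ unknowns and a restriction $R$ such that
\begin{equation}
\label{cgc}
\|\exp(-tA)-Q\exp(-(t-\tau)\At)R\|_\infty\le2\eps\qquad\text{for all }t\ge\tau .
\end{equation}
This is an operator norm estimate, so it covers nonsmooth data. The shift by $\tau$ appears because the transfer operators themselves carry out that much of the evolution. Our $\At$ is nonsymmetric although $A$ is symmetric. Theorem~\ref{t:sym} shows that this is essential: already for the Laplacian, with $\eps\le\tau^2$ and $h\le\tau^{2/3}$, a symmetric monotone model with the properties in Theorem~\ref{t:main} needs $c\tau^{-d/2-1/6}$ unknowns. We also give a multigrid version of nearly linear cost, and a version for differential operators with measurable, uniformly elliptic diffusion tensors on the torus. The results are theoretical. The constants are large, exact arithmetic is assumed, and no numerical experiments are reported.

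The conflict between positivity and accuracy goes back to Godunov~\cite{Godunov}. For diffusion, M-matrix difference schemes have order at most two~\cite[Section~I.7]{HV}, and unconditionally positive rational time stepping has order at most one~\cite{BC}. The usual remedies are nonlinear schemes~\cite{Droniou} or conditions on the time step; see~\cite{IK} for a recent example. Highly accurate coarse spaces and fast solvers for rough coefficients are known~\cite{CM,BL,OZ,OSV}, but they do not preserve signs. Three-point schemes on optimal grids converge exponentially at selected points of a one-dimensional problem~\cite{DK}.

In probability, the relation $AQ=Q\At$ with a stochastic $Q$ is called an intertwining~\cite{RP}, and its use for coarsening graphs is studied in~\cite{ACGM}. The closest notion to ours is the interweaving relation of Miclo and Patie~\cite{MP}. It consists of two intertwinings together with $QR=\exp(-\tau A)$, and it holds exactly for certain special pairs of processes. Theorem~\ref{t:main} provides an approximate relation of this type between a diffusion with arbitrary coefficients and a finite chain of nearly minimal size. Existing error bounds for reduced Markov chains~\cite{SNS,FL} concern reversible models and are expressed through projection or low rank approximation errors. We know of no earlier construction for general coefficients whose size is polylogarithmic in $1/\eps$.

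Several of our tools are borrowed. Positive cubature for heat kernels appears in~\cite{FM}, and its compression by Carath\'eodory's theorem in~\cite{LL}. The dimension count in Lemma~\ref{l:quad} is a trace argument in the manner of Landau~\cite{Landau}. Chains of auxiliary states are standard in positive realization theory~\cite{BF}, and our $\At$ has the reversal symmetry of the lifted chains of~\cite{DHN}. The main new step is to cancel the randomness of the coarse waiting times by a correction of the jump kernel, and to show with the Harnack inequality that the corrected kernel stays nonnegative up to a negligible error.

The rest of this section explains that step on an example. Section~\ref{s:set} fixes the setting and recalls two baseline methods. Section~\ref{s:cgc} contains the two-grid construction, its cost, and the multigrid version. Section~\ref{s:heat} treats symmetric models and differential operators, and conclusions follow.

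\subsection{The order barrier and a way around it}
Consider $u_t=u_{xx}$ on a uniform grid with step $H$. A scheme $u_i'=\sum_jc_j(u_{i+j}-u_i)$ with $c_j\ge0$ is consistent only if $H^2\sum_jc_jj^2=2$. The coefficient of $\xi^4$ in its decay rate at wave number $\xi$ is then $-H^4\sum_jc_jj^4/24\le-H^2/12$, so the order is at most two. Now place two unknowns at each node:
$$
u_i'=\gamma(v_i-u_i),\qquad
v_i'=\gamma\Bigl(\frac{u_{i-1}+u_i+u_{i+1}}3-v_i\Bigr),\qquad \gamma=\frac6{H^2}.
$$
This is again a conservative M-matrix scheme, and its slow decay rate is
$$
\gamma\Bigl(1-\sqrt{(1+2\cos\xi H)/3}\Bigr)=\xi^2+\frac{H^4\xi^6}{360}+\cdots .
$$
With a cycle of $S$ unknowns per node and a jump kernel with symbol $\hat G$, a decay rate $\tilde\lambda$ satisfies $(1-\tilde\lambda/\gamma)^S=\hat G$. The scheme is therefore exact on slow modes if the jump kernel acts on them as $(I-A/\gamma)^S$. These are $S$ explicit Euler steps, far beyond the stability limit of the fine grid. We will see that on slow modes they can nevertheless be imitated by a nonnegative kernel, with $S$ polylogarithmic in the tolerance.

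\section{Problem setting and baseline methods}
\label{s:set}
We consider the problem
\begin{equation}
\label{ivp}
y'(t)=-Ay(t)+g,\qquad y(0)=v,
\end{equation}
whose solution is $y(t)=\exp(-tA)v+t\varphi(-tA)g$, with $\varphi(z)=(e^z-1)/z$. Vectors are functions on a set $X$ of $N$ points. The matrix $A$ is symmetric, has nonpositive off-diagonal entries, and satisfies $A\one=0$. The main example is the periodic grid $X=(h\Zz/\Zz)^d$ with
\begin{equation}
\label{grid}
(Au)(x)=h^{-2}\sum_{y\sim x}a_{xy}\bigl(u(x)-u(y)\bigr),\qquad 1\le a_{xy}=a_{yx}\le\kappa,
\end{equation}
where the sum is over the nearest neighbors of $x$.

We write $\pi=\one/N$, $(u,u')=N^{-1}\sum_xu(x)\overline{u'(x)}$, $\|u\|_2^2=(u,u)$, and $|B|=\#B/N$ for $B\subset X$. The maximum norm and the induced matrix norm are denoted by $\|\cdot\|_\infty$. A matrix is stochastic if it is nonnegative and has unit row sums. The heat kernel is $p_t(x,y)=N(\exp(-tA))_{xy}$.

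\begin{assumption}
\label{a}
The set $X$ carries a metric $\rho$ of diameter at most one, with closed balls $B(x,r)$. For some $d\ge1$, $h\in(0,1]$, $C_0\ge1$ and all $x,x',y\in X$,
\begin{align}
\label{V}
&C_0^{-1}r^d\le|B(x,r)|\le C_0r^d &&\text{for } h\le r\le1,\\
\label{G}
&p_t(x,y)\le C_0t^{-d/2}\exp\Bigl(-\frac{\rho(x,y)}{C_0(\sqrt t+h)}\Bigr) &&\text{for } 0<t\le1,\\
\label{H}
&p_{t'}(x,y)\le C_0\,p_t(x',y) &&\text{for } \tfrac t2\le t'\le t,\ \rho(x,x')^2\le t-t'.
\end{align}
\end{assumption}

The matrix~\eqref{grid} satisfies this assumption with the maximum norm distance on the torus and $C_0=C_0(d,\kappa)$. Relation~\eqref{V} is evident. Relations~\eqref{G} and~\eqref{H} follow from the continuous-time upper bound and the parabolic Harnack inequality of Delmotte~\cite[Sections~2 and~3]{Delmotte}. One applies them to the periodic extension of the coefficients to $\Zz^d$, with loops added to make all vertex weights equal, and sums over the periods. The cases $t<h^2$ in~\eqref{G} and $t-t'<h^2$ in~\eqref{H} are immediate from~\eqref{unif} below.

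From now on $C$ and $c$ are positive constants that depend only on $d$ and $C_0$, or on $d$ and $\kappa$ in the case of~\eqref{grid}. Averaging~\eqref{H} over $x$, with $t'=1$ and $t=2$, gives $p_2\ge1/C_0$. By Doeblin's argument,
\begin{equation}
\label{mix}
\|\exp(-tA)-\one\pi^T\|_\infty\le Ce^{-ct},\qquad t\ge0.
\end{equation}

\begin{definition}
A \emph{monotone coarse model} of order $n$ consists of a positive probability vector $\mu\in\Rr^n$, stochastic matrices $Q\in\Rr^{N\times n}$ and $R\in\Rr^{n\times N}$, and a matrix $\At\in\Rr^{n\times n}$ with nonpositive off-diagonal entries, such that
$$
\At\one=0,\qquad \mu^T\At=0,\qquad \pi^TQ=\mu^T,\qquad \mu^TR=\pi^T.
$$
The model is \emph{symmetric} if $\mu_i\At_{ij}=\mu_j\At_{ji}$ for all $i,j$.
\end{definition}

The $\mu_i$ play the role of cell volumes. Restriction, coarse evolution and prolongation each conserve mass and obey the maximum principle exactly.

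\subsection{Uniformization}
Let $M$ have zero row sums and nonpositive off-diagonal entries, and let $\gamma>0$ bound its diagonal. Then $W=I-M/\gamma$ is stochastic and~\cite{Jensen}
\begin{equation}
\label{unif}
\exp(-tM)=\sum_{k\ge0}e^{-\gamma t}\frac{(\gamma t)^k}{k!}W^k .
\end{equation}
Thus $\exp(-tM)$ and $\varphi(-tM)=\int_0^1\exp(-\theta tM)\,d\theta$ are convex combinations of powers of $W$. The powers beyond $2\gamma t+\log(1/\eps)$ have total weight at most $\eps$. Moving this weight to $W^0$ causes an error of at most $2\eps$. The method needs no subtractions, but for~\eqref{grid} it takes about $t/h^2$ matrix-vector products.

\subsection{Rational approximation}
If subtractions are allowed, the cost is nearly linear. We use the following result of Orecchia, Sachdeva and Vishnoi, which rests on a randomized linear solver.

\begin{lemma}[\cite{OSV}]
\label{l:osv}
Let $M\in\Rr^{N\times N}$ be symmetric and diagonally dominant, with nonnegative diagonal and $O(N)$ nonzero entries. Given $v$ and $\delta\in(0,1)$, a vector $u$ with $\|u-\exp(-M)v\|_2\le\delta\|v\|_2$ can be computed, with high probability, in a number of operations bounded by $N$ times a polynomial in $\log N$, $\log(2+\|M\|_2)$ and $\log(1/\delta)$.
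\end{lemma}

The output of such a method can of course be clipped to be nonnegative. This yields neither a monotone coarse problem nor a subtraction-free evaluation.

\section{Monotone coarse grid corrections}
\label{s:cgc}
\subsection{The two-grid version}
The construction is summarized in Figure~\ref{f:2g}. It selects a set $Z\subset X$ of coarse nodes and places a cycle of $S$ unknowns at each of them.

\begin{figure}
\centerline{\begin{tabular}{rl}
\multicolumn{2}{l}{$(Q,\At,R):=$ \texttt{MonotoneModel} ($A$, $\tau$, $\eps$)}\\[1ex]
1. & Select nodes $Z\subset X$ and positive weights $w_z$ (Lemma~\ref{l:quad}).\\[1ex]
2. & Evaluate the kernels $q_0,\dots,q_{S-1},q_*$ of~\eqref{q} at these nodes.\\[1ex]
3. & Drop negative and distant entries and restore the row and column sums.\\
   & This gives stochastic matrices $Q_0,\dots,Q_{S-1}$ and $G$.\\[1ex]
4. & Assemble $Q$, $\At$ and $R$ by~\eqref{model}.
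\end{tabular}}
\caption{Construction of a monotone coarse model}
\label{f:2g}
\end{figure}

\begin{theorem}
\label{t:main}
Let Assumption~\ref{a} hold, let $h^2\le\tau\le1$ and $0<\eps\le1/4$, and put $L=\log\frac1{\eps\tau}$. There is a monotone coarse model of order $n\le C\tau^{-d/2}L^{2d+6}$ such that
\begin{gather}
\label{e1}
\|\exp(-\tau A)-QR\|_\infty\le\eps,\\
\label{e2}
\|\exp(-tA)Q-Q\exp(-t\At)\|_\infty\le\eps\quad\text{for all }t\ge0,\\
\label{e3}
\|R\exp(-tA)-\exp(-t\At)R\|_\infty\le\eps\quad\text{for all }t\ge0,
\end{gather}
and $\|Q\At-AQ\|_\infty\le\eps(1+\|A\|_\infty)$. In particular, \eqref{cgc} holds.

Each coarse unknown is attached to a point of $X$, and $\At$ couples only unknowns at distance at most $CL\sqrt\tau$. It has at most $CL^{3d}$ nonzero entries per row, and its diagonal is bounded by $CL^6/\tau$. The matrices $Q$ and $R$ have at most $CNL^{3d+6}$ nonzero entries.
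\end{theorem}

\begin{note}
For the matrix~\eqref{grid}, every monotone model satisfying~\eqref{e1} has $n\ge c\tau^{-d/2}$. Indeed, $\exp(-\tau A)-QR$ has $1$-norm at most $2$, hence spectral norm at most $\sqrt{2\eps}<e^{-1/4}$. Comparison with the Laplacian shows that $A$ has at least $c\tau^{-d/2}$ eigenvalues below $1/(4\tau)$. The rank of $QR$ cannot be smaller than this number.
\end{note}

The proof needs three lemmas. We work with a tolerance $0<\eta\le\min\{\tau,1/4\}$, to be fixed at the end, and set
$$
\sigma=\tau/2,\qquad \ell=\log(1/\eta),\qquad r=2C_0\ell\sqrt\tau .
$$
The symbol $\Os$ denotes a quantity bounded in modulus by $C(\ell/\tau)^C\eta$, uniformly in the points involved. By~\eqref{G},
\begin{equation}
\label{far}
p_t(x,y)=\Os\qquad\text{if }\sigma/8\le t\le2\sigma\text{ and }\rho(x,y)>r.
\end{equation}
For a function $f$ on $[0,\infty)$ let $f[x,y]=N(f(\sigma A))_{xy}$. The spectral decomposition of $A$ and the Cauchy--Schwarz inequality give
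\begin{equation}
\label{ker}
|f[x,y]|\le C\tau^{-d/2}\sup_{\zeta\ge0}e^{\zeta/8}|f(\zeta)|.
\end{equation}
The first lemma says that products of such kernels can be evaluated on few nodes with positive weights.

\begin{lemma}
\label{l:quad}
There are a set $Z\subset X$ and weights $w_z>0$, $z\in Z$, with sum one, which have the following properties. We have $\#Z\le C\tau^{-d/2}\ell^{2d}$, and each ball of radius $2r$ contains at most $C\ell^{3d}$ points of $Z$. For all real functions with $|f_1(\zeta)|,|f_2(\zeta)|\le e^{1-\zeta/4}$ and all $x,y\in X$,
\begin{equation}
\label{quad}
\begin{aligned}
\sum_{z\in Z}f_1[x,z]\,w_z\,f_2[z,y]&=(f_1f_2)[x,y]+\Os,\\
\sum_{z\in Z}f_1[x,z]\,w_z&=f_1(0)+\Os.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Choose a maximal set of points with mutual distances greater than $r$, and assign every point of $X$ to a nearest one. This partitions $X$ into cells. Put $r_1=\min\{r,1\}$. By~\eqref{V} there are at most $Cr_1^{-d}$ cells, and a ball of radius $2r$ meets at most $C$ of them.

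Fix a cell $B$ and let $B'$ be the set of points within distance $r$ of $B$, so that $|B'|\le Cr_1^d$. Let $\chi$ be the diagonal projector onto $B'$, and let $\Pi$ be the spectral projector of $A$ for $[0,\Lambda]$, where $\Lambda=16\ell/\sigma$. Let $V_B$ be spanned by the eigenvectors of $\chi\Pi\chi$ with eigenvalues at least $1/2$, and let $\Pi_B$ be the orthogonal projector onto $V_B$. Since $\Pi\le e\exp(-A/\Lambda)$ as quadratic forms, \eqref{G} gives
$$
\dim V_B\le2\operatorname{tr}(\chi\Pi\chi)\le\frac{2e}N\sum_{x\in B'}p_{1/\Lambda}(x,x)\le k:=\bigl\lceil Cr_1^d(\ell/\tau)^{d/2}\bigr\rceil .
$$

Let $P=\exp(-\sigma A/8)$ and $u_z=p_{\sigma/8}(z,\cdot)$, so that $(Pu)(z)=(u,u_z)$. For $z\in B$ we have $\|(I-\chi)u_z\|_2=\Os$ by~\eqref{far}, and
$$
\|(I-\Pi)u_z\|_2^2\le e^{-\sigma\Lambda/8}p_{\sigma/8}(z,z)\le C\tau^{-d/2}\eta^2 .
$$
Now $I-\chi\Pi\chi=(I-\chi)+\chi(I-\Pi)+\chi\Pi(I-\chi)$. Hence
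$\|(I-\Pi_B)u_z\|_2\le2\|(I-\chi\Pi\chi)u_z\|_2=\Os$, which means that
\begin{equation}
\label{local}
(Pu)(z)=(P\Pi_Bu)(z)+\Os\|u\|_2\qquad\text{for all $u$ and all $z\in B$.}
\end{equation}

Let $U_B$ be spanned by the restrictions to $B$ of $\one$ and of the vectors in $PV_B$. Products of two elements of $U_B$ span a space of dimension at most $(k+1)^2$. By Carath\'eodory's theorem for cones, the functional $\psi\mapsto N^{-1}\sum_{x\in B}\psi(x)$ coincides on this space with a positive combination of at most $(k+1)^2$ point evaluations in $B$. We take these as the nodes and weights in $B$. The weights add up to $|B|$. The two counts follow from $r_1^{-d}k^2\le C\tau^{-d/2}\ell^{2d}$ and $k^2\le C\ell^{3d}$.

We have $\|Pu\|_\infty\le C\tau^{-d/4}\|u\|_2$. By~\eqref{local}, the quadrature error on $B$ for a product $(Pu)(Pu')$ is therefore $\Os|B|\,\|u\|_2\|u'\|_2$. Summation over the cells gives
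$$
\sum_{z\in Z}w_z(Pu)(z)(Pu')(z)=(Pu,Pu')+\Os\|u\|_2\|u'\|_2 .
$$
Finally, $f_1[x,\cdot]=Pu$ with $\|u\|_2^2\le e^2p_{\sigma/4}(x,x)$, and likewise for $f_2[\cdot,y]$. This proves the first relation in~\eqref{quad}. For the second, take $u'=\one$.
\end{proof}

The second lemma bounds the time derivatives of the heat kernel by the kernel itself, at the same time and the same pair of points.

\begin{lemma}
\label{l:der}
For $\sigma/2\le t\le3\sigma/2$, $j\ge1$ and $x,y\in X$,
$$
|\sigma^j\partial_t^jp_t(x,y)|\le j!\,(C\ell^2)^j\bigl(p_t(x,y)+\eta\bigr).
$$
\end{lemma}

\begin{proof}
The function $F(\omega)=p_{t+t\omega^2/2}(x,y)$ is holomorphic for $|\omega|\le1$. The time argument has real part at least $t/2\ge\sigma/4$ there, so $|F|\le U:=C\tau^{-d/2}$ by~\eqref{ker}. On the imaginary diameter the time argument lies in $[t/2,t]$. There \eqref{H} gives $|F|\le b:=C_0(p_t(x,y)+\eta)$.

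In either half disc, the harmonic measure of the semicircle at $\omega$ is
$\frac4\pi|\operatorname{Re}\arctan\omega|\le2|\omega|$. The two-constants theorem yields
$$
|F(\omega)|\le b\,\max\{1,U/b\}^{2|\omega|}.
$$
Since $\eta\le\tau$, we have $U/b\le e^{C\ell}$, and so $|F(\omega)|\le Cb$ for $|\omega|\le1/\ell$. These values of $\omega$ cover the disc of complex times with center $t$ and radius $t/(2\ell^2)$. Cauchy's estimate on that disc proves the lemma.
\end{proof}

We now define the kernels. Let $K=\lceil\ell\rceil$ and $S=\lceil C_1\ell^6\rceil$, where $C_1$ is a sufficiently large constant. For $|\theta|\le1$ let $T_\theta$ be the Taylor polynomial of degree $K$ at zero of
$$
H_\theta(\zeta)=\bigl[(1-\zeta/S)^Se^\zeta\bigr]^\theta .
$$
With $\theta_s=(s+\frac12)/S-\frac12$ we set
\begin{equation}
\label{q}
q_s(\zeta)=e^{-(1+\theta_s)\zeta}\,T_{\theta_s}(\zeta),\quad s=0,\dots,S-1,\qquad
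q_*(\zeta)=e^{-\zeta}\,T_1(\zeta).
\end{equation}

\begin{lemma}
\label{l:q}
Each function $q$ in~\eqref{q} satisfies $q(0)=1$ and $|q(\zeta)|\le e^{1-\zeta/4}$ for $\zeta\ge0$. Its kernel satisfies $q[x,y]\ge-\eta$ everywhere, and $q[x,y]=\Os$ for $\rho(x,y)>r$. Moreover, the functions
\begin{equation}
\label{rel}
\begin{gathered}
(1-\zeta/S)q_s-q_{s+1}\quad(s\le S-2),\qquad (1-\zeta/S)q_{S-1}-q_0q_*,\\
q_sq_{S-1-s}-e^{-2\zeta}
\end{gathered}
\end{equation}
have kernels of size $\Os$.
\end{lemma}

\begin{proof}
For $|\zeta|\le S/2$ we have $|S\log(1-\zeta/S)+\zeta|\le|\zeta|^2/S$. Thus $|H_\theta|\le e$ for $|\zeta|\le\sqrt S$, and the Taylor coefficients $b_j$ of $H_\theta$ satisfy $b_0=1$ and $|b_j|\le eS^{-j/2}$. Since $\sqrt S\ge4K$ and $j!\le K^j$ for $j\le K$, we get $|T_\theta(\zeta)|\le e^{1+\zeta/4}$ for $\zeta\ge0$. This gives the bound on $|q|$.

For a suitable $t\in[\sigma/2,3\sigma/2]$ we have $q[x,y]=\sum_{j\le K}b_j(-\sigma\partial_t)^jp_t(x,y)$. By Lemma~\ref{l:der},
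$$
|q[x,y]-p_t(x,y)|\le e\sum_{j=1}^K\Bigl(\frac{CK\ell^2}{\sqrt S}\Bigr)^j\bigl(p_t(x,y)+\eta\bigr)\le\frac12\bigl(p_t(x,y)+\eta\bigr)
$$
if $C_1$ is large. Together with~\eqref{far}, this proves both claims about the kernel of $q$.

If each $T_\theta$ is replaced by $H_\theta$, then $q_s$ becomes $e^{-\zeta}(1-\zeta/S)^{S\theta_s}$ and $q_*$ becomes $(1-\zeta/S)^S$. The functions~\eqref{rel} then vanish, because $S\theta_s$ increases in unit steps and $\theta_{S-1-s}=-\theta_s$. For $0\le\zeta\le\sqrt S/e$ we have $|H_\theta-T_\theta|\le2e^{-K}\le2\eta$, so the functions~\eqref{rel} are bounded there by $C\eta e^{-\zeta/2}$. For $\zeta>\sqrt S/e\ge16\ell$ they are bounded by $C(1+\zeta)e^{-\zeta/4}\le C\eta e^{-\zeta/8}$. It remains to apply~\eqref{ker}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The coarse unknowns are the pairs $(z,s)$ with $z\in Z$ and $0\le s<S$. Their weights are $\mu_{(z,s)}=w_z/S$. Adjoints $M^*$ are taken with respect to the weights $\pi$, $w$ and $\mu$, and we put
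$\tn{M}=\max\{\|M\|_\infty,\|M^*\|_\infty\}$. This norm is submultiplicative. If the entries of $M$ are the values of a kernel times the weights of the columns, then $\tn{M}$ is at most the largest modulus of the kernel.

\emph{Step 1: stochastic matrices.}
Define $\bar Q_s(x,z)=q_s[x,z]w_z$ and $\bar G(z,z')=q_*[z,z']w_{z'}$. In each of these kernels, replace by zero the negative values and the values at distance greater than $r$. By Lemma~\ref{l:q} this changes the kernels by $\Os$. Call the resulting matrices $Q_s^+$ and $G^+$. By~\eqref{quad} and $q_s(0)=q_*(0)=1$, all row sums of $Q_s^+$, $(Q_s^+)^*$ and $G^+$ lie in $[1-\delta,1+\delta]$ for some $\delta=\Os$. Consequently, the deficits
$$
\alpha=\one-\frac{Q_s^+\one}{1+\delta},\qquad \beta^T=w^T-\frac{\pi^TQ_s^+}{1+\delta}
$$
satisfy $0\le\alpha\le2\delta\one$, $0\le\beta\le2\delta w$ and $\pi^T\alpha=\one^T\beta$. The northwest corner rule gives a nonnegative matrix $\Delta$ with row sums $\alpha$, column sums $N\beta$, and at most $N+\#Z$ nonzero entries. We have $\tn{\Delta}\le2\delta$. Put $Q_s=Q_s^+/(1+\delta)+\Delta$. Let $G$ be $G^+/(1+\delta)$ with its row deficits added to the diagonal. Then $Q_s$, $Q_s^*$ and $G=G^*$ are stochastic, and
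\begin{equation}
\label{round}
\tn{Q_s-\bar Q_s}=\Os,\qquad\tn{G-\bar G}=\Os.
\end{equation}

\emph{Step 2: the model.}
With $\gamma=S/\sigma$, set
\begin{equation}
\label{model}
\begin{gathered}
Q=\frac1S\,[\,Q_0,\dots,Q_{S-1}\,],\qquad R=JQ^*,\qquad \At=\gamma(I-W),\\
W=\begin{bmatrix}0&&&G\\ I&0&&\\ &\ddots&\ddots&\\ &&I&0\end{bmatrix},
\end{gathered}
\end{equation}
where $J$ is the permutation $(z,s)\mapsto(z,S-1-s)$. The blocks of $Q^*$ are the $Q_s^*$. Thus $Q$, $R$, $W$ and their adjoints are stochastic, and we have a monotone coarse model. By inspection, $J\At^*J=\At$.

\emph{Step 3: accuracy.}
We have $QR=S^{-1}\sum_sQ_sQ_{S-1-s}^*$. By~\eqref{round}, \eqref{quad} and the last function in~\eqref{rel},
$$
\tn{QR-\exp(-\tau A)}=\Os.
$$
Let $\bar Q=S^{-1}[\bar Q_0,\dots,\bar Q_{S-1}]$. Block $s$ of $\bar QW$ is $\bar Q_{s+1}/S$ for $s\le S-2$ and $\bar Q_0G/S$ for $s=S-1$. The first two functions in~\eqref{rel}, together with~\eqref{quad} and~\eqref{round}, show that $\tn{(I-A/\gamma)\bar Q-\bar QW}=\Os$. Since $\gamma\le C\ell^6/\tau$, the defect $D=\bar Q\At-A\bar Q$ also satisfies $\tn{D}=\Os$.

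The relation $\pi^T\bar Q=\mu^T$ holds exactly, because $q_s(0)=1$. Hence $\pi^TD=0$, and variation of constants gives
$$
\exp(-tA)\bar Q-\bar Q\exp(-t\At)=\int_0^t\bigl(\exp(-(t-t')A)-\one\pi^T\bigr)D\exp(-t'\At)\,dt'.
$$
By~\eqref{mix} and $\tn{\exp(-t'\At)}=1$, the right side has norm $\Os$ uniformly in $t$. By~\eqref{round} we may replace $\bar Q$ by $Q$ on the left. Taking adjoints and multiplying by $J$ gives the same bound for $R\exp(-tA)-\exp(-t\At)R$. Also, $\|Q\At-AQ\|_\infty=\Os(1+\|A\|_\infty)$.

Now take $\eta=(\eps\tau)^b$ with a constant $b$ so large that these finitely many $\Os$ bounds are below $\eps$. Then $\ell=bL$, and the statements on size and sparsity follow from Lemma~\ref{l:quad} and $S\le CL^6$. Estimate~\eqref{cgc} follows from~\eqref{e1} and~\eqref{e2}.
\end{proof}

\subsection{Cost of the setup}
The proof of Lemma~\ref{l:quad} uses a spectral projector. In a computation it can be replaced by random sampling, as in~\cite{HMT}.

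\begin{proposition}
\label{p:setup}
Let $A$ be the matrix~\eqref{grid}. A model with all the properties in Theorem~\ref{t:main}, with $L$ replaced by $\log(N/\eps)$, can be computed with probability at least $1-1/N$ in $CN\log^C(N/\eps)$ exact arithmetic operations.
\end{proposition}

\begin{proof}
Take $\eta=(\eps/N)^b$ with a large constant $b$, and allow $\Os$ to absorb fixed powers of $N$. As cells we use boxes with sides comparable to $r_1$.

Let $k$ be as in the proof of Lemma~\ref{l:quad}. Draw $2k+1$ independent standard Gaussian vectors $\omega_i$ and compute $y_i=P\omega_i+\Os$ by Lemma~\ref{l:osv}. For a cell $B$, the coordinates of the $\omega_i$ in a Euclidean orthonormal basis of $V_B$ form a Gaussian matrix $\Omega$ with at most $k$ rows and $2k+1$ columns. By the formula for the mean of an inverse Wishart matrix, $\Ee\|\Omega^\dagger\|_F^2\le1$; see~\cite[Section~10]{HMT}. By Markov's inequality, with probability at least $1-1/(2N)$ all the $\|\Omega^\dagger\|_F$ and $\|\omega_i\|_2$ are at most $CNk$. For every $u$ there are then coefficients $c_i$, bounded by $CN^2k\|u\|_2$, with $\Pi_B(u-\sum_ic_i\omega_i)=0$. Applying~\eqref{local} to this difference gives
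$$
Pu=\sum_ic_iy_i+\Os\|u\|_2\quad\text{on }B.
$$
So the restrictions of $\one,y_1,\dots,y_{2k+1}$ can replace $U_B$. The Carath\'eodory reduction takes in the points of $B$ one at a time. Whenever there are more than $(2k+2)^2$ nodes, it removes one by solving a homogeneous linear system. This costs $Ck^C$ operations per point.

Next, color $Z$ with $C\ell^{3d}$ colors so that nodes of one color are more than $2r$ apart. For each function $q$ in~\eqref{q}, apply $Nq(\sigma A)$ to the indicator vector of each color. At a point $x$ within distance $r$ of a node $z$ of that color, the result is $q[x,z]+\Os$, by Lemma~\ref{l:q}. Each application takes $K$ products with $A$ and one use of Lemma~\ref{l:osv} with $\log(1/\delta)\le C\ell^2$. We symmetrize the computed kernel of $q_*$. Step~1 of the proof of Theorem~\ref{t:main} needs the kernels only up to $\Os$, and its cost is linear in the number of stored entries.
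\end{proof}

\subsection{The multigrid version}
The source term in~\eqref{ivp} involves $\exp(-t'A)$ for all $t'\le t$, while one coarse model serves only the times $t'\ge\tau$. We therefore split the time interval between the grids, where~\cite{Botchev} splits the vector.

Let $\tau_j=2^{j-1}h^2$ for $j=1,\dots,m$, with $\tau_m\in(1/2,1]$, and let $(Q^{(j)},\At^{(j)},R^{(j)})$ be the model of Proposition~\ref{p:setup} for $\tau_j$. Level $0$ is the fine grid, with $\tau_0=0$ and the model $(I,A,I)$. Level $m+1$ has one unknown and the model $(\one,0,\pi^T)$. We take $\tau_{m+1}=C\log(1/\eps)\ge2$ so large that the bound~\eqref{mix} is below $\eps$, and $\tau_{m+2}=\infty$. The algorithm is shown in Figure~\ref{f:mg}. Its levels are independent and can run in parallel.

\begin{figure}
\centerline{\begin{tabular}{rl}
\multicolumn{2}{l}{$y_{\mathrm{mg}}(t):=$ \texttt{MonotoneMG} ($v$, $g$, $t$, $\eps$)}\\
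\multicolumn{2}{l}{All matrix functions are evaluated by truncated uniformization.}\\[1ex]
1. & For each $j$ with $\tau_j\le t$ set $t_j:=\min\{t,\tau_{j+1}\}-\tau_j$ and\\
   & $y_j:=t_j\,Q^{(j)}\varphi(-t_j\At^{(j)})R^{(j)}g$.\\[1ex]
2. & For the largest such $j$ set $\hat y:=Q^{(j)}\exp(-t_j\At^{(j)})R^{(j)}v$.\\[1ex]
3. & Return $y_{\mathrm{mg}}(t):=\hat y+\sum_jy_j$.
\end{tabular}}
\caption{A monotone multigrid evaluation of the solution of~\eqref{ivp}}
\label{f:mg}
\end{figure}

\begin{proposition}
Let $A$ be the matrix~\eqref{grid}, let $0<\eps\le1/4$, and let the models above be given. For all $v$, $g$ and $t\ge0$,
$$
\|y(t)-y_{\mathrm{mg}}(t)\|_\infty\le4\eps\,(\|v\|_\infty+t\|g\|_\infty).
$$
The algorithm takes at most $CN\log^C(N/\eps)$ operations, uniformly in $t$. It acts on $v$ and $g$ only by additions and by multiplications with nonnegative numbers, and it conserves mass: $\pi^Ty_{\mathrm{mg}}(t)=\pi^T(v+tg)$.
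\end{proposition}

\begin{proof}
Write $y(t)=\exp(-tA)v+\int_0^t\exp(-t'A)g\,dt'$. For $\tau_j\le t'\le\tau_{j+1}$, the matrix $Q^{(j)}\exp(-(t'-\tau_j)\At^{(j)})R^{(j)}$ is within $2\eps$ of $\exp(-t'A)$, by~\eqref{cgc} and~\eqref{mix}. Truncating~\eqref{unif} adds at most $2\eps$. On each level, $t_j$ times the largest diagonal entry of $\At^{(j)}$ is at most $C\log^7(N/\eps)$, which bounds the number of terms. There are $O(\log N)$ levels, and every matrix has at most $CN\log^C(N/\eps)$ nonzero entries. All factors are nonnegative and conserve mass.
\end{proof}

\section{Two heat equations}
\label{s:heat}
\subsection{Constant coefficients: symmetry has to be given up}
For $\eps=\tau^2$, Theorem~\ref{t:main} gives a model whose order is $\tau^{-d/2}$ times a power of $\log(1/\tau)$. No symmetric monotone model can match this, even with dense matrices.

\begin{theorem}
\label{t:sym}
Let $A$ be the matrix~\eqref{grid} with $a_{xy}\equiv1$, and let $0<\tau\le1$ and $h\le\tau^{2/3}$. If a symmetric monotone coarse model satisfies~\eqref{e1} and~\eqref{e2} with $\eps\le\tau^2$, then its order is
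$$
n\ge c\,\tau^{-d/2-1/6},\qquad c=c(d)>0 .
$$
\end{theorem}

\begin{proof}
We may assume that $\tau$ is smaller than a constant depending on $d$. We will assign positions to the coarse unknowns. Accuracy forces almost all of the energy onto very short edges, while a small $n$ forces a fixed share of it onto long ones. In this proof $\pi$ is the number $3.14\ldots$

\emph{Step 1: approximate eigenvectors.}
Put $c_{ij}=-\mu_i\At_{ij}\ge0$ for $i\ne j$, write $\Delta\psi=\psi_i-\psi_j$, and let
$$
\En(\psi,\psi')=(\At\psi,\psi')_\mu=\sum_{i<j}c_{ij}\,\Delta\psi\,\overline{\Delta\psi'},\qquad \En(\psi)=\En(\psi,\psi).
$$
The matrix $Q'=\tau^{-1}\int_0^\tau Q\exp(-t\At)\,dt$ is stochastic. Draw $\xi$ uniformly from $X$, then $i$ from row $\xi$ of $Q'$, and then $\xi'$ from row $i$ of $R$. The index $i$ has law $\mu$, and $\xi$ and $\xi'$ are independent given $i$. For a function $u$ on $X$ let $\hat u(i)=\Ee[u(\xi)\mid i]$, so that $(\hat u,\psi)_\mu=(u,Q'\psi)$.

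Suppose that $Au=\lambda u$, $\|u\|_\infty\le1$ and $\lambda\le1/\tau$. By symmetry,
$\En(\hat u,\psi)=\tau^{-1}(u,Q(I-\exp(-\tau\At))\psi)$. By~\eqref{e2}, both this number and $\lambda(\hat u,\psi)_\mu$ are within $\tau\|\psi\|_\infty$ of $\tau^{-1}(1-e^{-\tau\lambda})(u,Q\psi)$. Hence
\begin{equation}
\label{eig}
|\En(\hat u,\psi)-\lambda(\hat u,\psi)_\mu|\le2\tau\|\psi\|_\infty\qquad\text{for all }\psi .
\end{equation}

\emph{Step 2: positions.}
The function $u_k(x)=\exp(2\pi\mathrm{i}kx_1)$ has eigenvalue $\lambda_k=4h^{-2}\sin^2(\pi kh)$. By~\eqref{e1} and~\eqref{e2}, $Q'R$ is within $2\tau^2$ of $\tau^{-1}\int_\tau^{2\tau}\exp(-tA)\,dt$. Therefore
$$
\Ee|u_1(\xi)-u_1(\xi')|^4\le\max_{t\le2\tau}\bigl(6-8e^{-t\lambda_1}+2e^{-t\lambda_2}\bigr)+32\tau^2\le C\tau^2,
$$
where we used $8\lambda_1-2\lambda_2\le Ch^2\le C\tau$. Let $f=\hat u_1$. The function $V=1-|f|^2$ is the conditional variance of $u_1(\xi)$. By conditional independence, $V(i)\le\Ee[|u_1(\xi)-u_1(\xi')|^2\mid i]$, and so
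\begin{equation}
\label{var}
\Ee V^2\le C\tau^2 .
\end{equation}
The same holds in each coordinate direction. Put $\Phi(x)=(\exp(2\pi\mathrm{i}x_l))_{l=1}^d$ and $F=\hat\Phi$. We regard $F(i)\in\mathbb{C}^d$ as the position of unknown $i$. By~\eqref{var}, $\Ee|\Phi(\xi)-F(i)|^2\le C\tau$.

\emph{Step 3: long edges carry little energy.}
Let $k=\lceil\tau^{-1/3}\rceil$ and $\psi=f^{2k}$. Taylor's formula for $z^{2k}$ in the unit disc gives $|\psi-\hat u_{2k}|\le2k^2V$. By~\eqref{var},
$$
\|\psi-\hat u_{2k}\|_\mu^2\le C\tau^{2/3},\qquad \|\psi\|_\mu^2\ge1-2k\,\Ee V\ge1-C\tau^{2/3}.
$$
Expand the quadratic form $\En-\lambda_{2k}\|\cdot\|_\mu^2$ at $\psi-\hat u_{2k}$, and use~\eqref{eig} and $\En\ge0$. This gives
$$
\En(\psi)\ge\lambda_{2k}\bigl(\|\psi\|_\mu^2-\|\psi-\hat u_{2k}\|_\mu^2\bigr)-6\tau\ge16\pi^2k^2(1-C\tau^{2/3}),
$$
because $k^2h^2\le C\tau^{2/3}$. Also $\En(f)\le4\pi^2+2\tau$ by~\eqref{eig}. Thus
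\begin{equation}
\label{defi}
4k^2\En(f)-\En(f^{2k})\le Ck^2\tau^{2/3}.
\end{equation}
For $z,z'$ in the unit disc put $\alpha=k^2|z-z'|^2$ and $\beta=|z^k-z'^k|^2\le\alpha$. The parallelogram law gives $|z^{2k}-z'^{2k}|^2\le\beta(4-\beta)$. Treating the cases $\beta\le\alpha/2$ and $\beta>\alpha/2$ separately, we find
$$
4\alpha-|z^{2k}-z'^{2k}|^2\ge4(\alpha-\beta)+\beta^2\ge\tfrac14\min\{\alpha,\alpha^2\}.
$$
We insert this in~\eqref{defi} edge by edge and sum over the $d$ directions:
\begin{equation}
\label{short}
\sum_{i<j}c_{ij}|\Delta F|^2\min\{1,k^2|\Delta F|^2\}\le C\tau^{2/3}.
\end{equation}

\emph{Step 4: few unknowns force long edges.}
Let $\nu=\lfloor c_0\tau^{-1/2}\rfloor$, with a small constant $c_0\le1/(2\pi)$ fixed below, and let $u(x)=\cos(2\pi\nu x_1)$. Then $\nu h\le\tau^{1/6}$ and $16\nu^2\le\lambda_\nu\le1/\tau$. For each of the $\nu^d$ points $b\in(\nu^{-1}\Zz/\Zz)^d$ define
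$$
\chi_b(\zeta)=\max\{0,\,1-2\nu|\zeta-\Phi(b)|\},\qquad\zeta\in\mathbb{C}^d .
$$
The map $\Phi$ multiplies Euclidean distances on the torus by a factor between $4$ and $2\pi$. So the $\chi_b$ have disjoint supports, and $u\ge\cos(\pi/4)$ wherever $\chi_b\circ\Phi>0$. Since $\nu h$ is small, $\Ee[\chi_b(\Phi(\xi))u(\xi)]\ge2c_1\nu^{-d}$, with $c_1>0$ depending only on $d$.

Call $b$ good if $\chi_b(F(i))>0$ for at most $M=2n\nu^{-d}$ indices $i$. At least half of the points $b$ are good. For a good $b$, list $0$ and the values of $\chi_b\circ F$ in increasing order. Replace each value by the sum of those gaps below it whose length is at least $c_1/(4M)$. This defines a function $\psi_b\ge0$ with
$$
0\le\chi_b\circ F-\psi_b\le c_1/4,\qquad|\Delta\psi_b|\le2\nu|\Delta F|,
$$
and with $\Delta\psi_b=0$ whenever
$$
|\Delta F|<\delta:=\frac{c_1}{8\nu M}=\frac{c_1\nu^{d-1}}{16n}.
$$
Let $\Psi$ be the sum of the $\psi_b$ over all good $b$. Then $0\le\Psi\le1$ and $|\Delta\Psi|\le4\nu|\Delta F|$. The sum of the good $\chi_b$ is $2\nu$-Lipschitz, so
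$$
(\hat u,\Psi)_\mu=\Ee[u(\xi)\Psi(i)]\ge c_1-c_1/4-2\nu\,\Ee|\Phi(\xi)-F(i)|\ge c_1/2
$$
if $c_0$ is small enough. By~\eqref{eig}, $\En(\hat u,\Psi)\ge c_1\lambda_\nu/4$ and $\En(\hat u)\le2\lambda_\nu$. The Cauchy--Schwarz inequality gives $\En(\Psi)\ge c\nu^2$, and hence
$$
\sum_{i<j,\ |\Delta F|\ge\delta}c_{ij}|\Delta F|^2\ge c .
$$
Comparison with~\eqref{short} yields $\min\{1,k^2\delta^2\}\le C\tau^{2/3}$. For small $\tau$ this means $\delta\le C\tau^{2/3}$, that is, $n\ge c\nu^{d-1}\tau^{-2/3}\ge c\tau^{-d/2-1/6}$.
\end{proof}

\subsection{Rough anisotropic coefficients}
For a full diffusion tensor, standard linear schemes are in general not monotone~\cite{Droniou}. Our construction uses only the heat kernel, so it does not need a monotone fine grid scheme to start from.

\begin{proposition}
Let $A=-\nabla\cdot a\nabla$ on the unit torus in dimension $d$, where $a(x)$ is measurable and symmetric, with eigenvalues in $[1,\kappa]$. Let $0<\tau\le1$, $0<\eps\le1/4$ and $L=\log\frac1{\eps\tau}$. There is a monotone coarse model of order $n\le C\tau^{-d/2}L^{2d+6}$, with positive operators $Q:\Rr^n\to L^\infty$ and $R:L^\infty\to\Rr^n$, which satisfies~\eqref{e1}--\eqref{e3} and~\eqref{cgc}. The matrix $\At$ has the sparsity and locality stated in Theorem~\ref{t:main}.
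\end{proposition}

\begin{proof}
The heat kernel is continuous. It satisfies~\eqref{G} with $h=0$ by Aronson's bound~\cite{Aronson}, and~\eqref{H} by Moser's inequality~\cite{Moser}. We repeat the proof of Theorem~\ref{t:main} with integrals in place of averages over $X$. Finiteness of $X$ entered in two places. Carath\'eodory's theorem is replaced by Tchakaloff's: on a finite-dimensional space of integrable functions, the integral equals a positive combination of point evaluations, with no more nodes than the dimension~\cite{BT}. The northwest corner rule is replaced by $\Delta(x,z)=\alpha(x)\beta_z/\sum_{z'}\beta_{z'}$, with $\Delta=0$ if $\beta=0$. Variation of constants remains valid because the columns of $\bar Q$ lie in the domain of $A$ and have bounded images under $A$.
\end{proof}

For fixed $\tau$ this is a linear, conservative and monotone spatial discretization whose error for $t\ge\tau$ is $O(\exp(-cn^{1/(2d+6)}))$, with constants depending on $\tau$.

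\section{Conclusions}
For symmetric, uniformly elliptic diffusion on the torus, the accuracy limit of coarse grid corrections can be removed without giving up conservation or the maximum principle. This holds for rough coefficients and nonsmooth data, with a coarse problem whose size is optimal up to a logarithmic factor. What has to be given up is the symmetry of the coarse matrix.

Several questions remain. The exponent $2d+6$ has not been optimized, and the example in the introduction suggests that short cycles may already be useful in practice. We do not know the best exponent in Theorem~\ref{t:sym} as $h\to0$. Finally, our proof relies on the symmetry of $A$ and on the Harnack inequality. It does not cover convection, and its constants are not uniform in the contrast of the coefficients.

\end{document}
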